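\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf A short proof of the global stochastic maximum principle\\ for delayed forward-backward control systems}
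\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give a short proof of F.~Li's maximum principle for a stochastic delay equation with a recursive cost, a controlled diffusion term and an arbitrary control domain. The assumptions are Li's: the coefficients are twice continuously differentiable in the state variables with bounded Hessians, and the drift, the diffusion and the generator are Lipschitz in these variables and grow at most linearly in the control. The proof combines an exact formula for the cost increment with one first-order approximation of the state. It needs no second-order variational equation and no backward Volterra equation. It gives a stronger necessary condition, from which Li's follows by Taylor's inequality. An appendix checks that our adjoint processes equal those which Li defines, in dimension one, by Volterra equations.

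\medskip
\noindent{\bf Key words:} Stochastic delay equation; recursive cost; spike variation; fundamental solution; maximum principle.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49K45, 34K50.

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\sF,\mathbb P)$, with augmented filtration $\bF=\{\sF_t\}$, and write $\E_t=\E[\,\cdot\,|\sF_t]$. Fix $0<\delta<T$, $\kappa\in\R$ and a nonempty set $U\subset\R^j$. For a path $x:[-\delta,T]\to\R^n$ put
\[
\Lambda x(s):=\Big(x(s),\ x(s-\delta),\ \int_{-\delta}^0e^{\kappa\theta}x(s+\theta)\,d\theta\Big)\in\R^{3n},\qquad s\in[0,T].
\]
With $X=\Lambda x$, $\mu(s)=u(s-\delta)$ and $v=(u,\mu)$, we study the system
\begin{equation}\label{system}
\left\{\begin{aligned}
dx(s)&=b(s,X(s),v(s))\,ds+\sigma(s,X(s),v(s))\,dW(s),\\
dy(s)&=-f(s,X(s),y(s),z(s),v(s))\,ds+z(s)^\top dW(s),\qquad s\in[0,T],\\
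x&=\xi,\quad u=\gamma\quad\text{on }[-\delta,0],\qquad y(T)=h(X(T)).
\end{aligned}\right.
\end{equation}
Here $y$ is scalar, $z$ takes values in $\R^d$, and $b,\sigma,f,h,\xi,\gamma$ are deterministic measurable functions. The set $\mathcal U_{ad}$ consists of the progressively measurable $U$-valued processes $u(\cdot)$ which equal $\gamma$ on $[-\delta,0]$ and for which $\sup_s|u(s)|$ has all moments.

\medskip
\noindent{\bf Problem (O).} Minimize $J(u(\cdot)):=y(0)$ over $\mathcal U_{ad}$.
\medskip

For systems without delay, Peng \cite{Peng90} showed that a nonconvex $U$ and a controlled diffusion term call for a second-order adjoint process. He later asked for the corresponding result with a recursive cost \cite{Peng99}. Hu \cite{Hu} found it by observing that, on the spike, $z$ moves by a quantity of order one, which has to be kept inside $f$. Liu and Tang \cite{LT} extended Hu's theorem to evolution equations.

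For delayed forward systems with convex $U$, Chen and Wu \cite{CW} used the anticipated backward equations of Peng and Yang \cite{PY}. For nonconvex $U$, products of the present and the delayed variation appear. Meng and Shi \cite{MS} treated them under the hypothesis that a certain adjoint process vanishes. Meng, Shi, Wang and Zhang \cite{MSWZ} removed this hypothesis with the backward stochastic Volterra integral equations (BSVIEs) of Wang and Yong \cite{WY}. Guatteri and Masiero \cite{GM} instead lifted the problem to a Hilbert space.

Huang and Shi \cite{HS} studied delayed forward-backward systems with an uncontrolled diffusion term. The general maximum principle for Problem (O) is due to Li \cite[Theorem 7.1]{Li}, whose proof is the only one we know. It uses variational equations of first and second order, two decompositions of the variation of $(y,z)$, moment estimates for BSVIEs, and three systems of second-order Volterra adjoint equations. The terms containing $f_{zz}$ need a separate argument and are bounded from above, so that $\|f_{zz}\|_\infty$ enters the Hamiltonian.

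Our proof has three steps. First, we perturb the control on $[t-\e,t)$. This disturbs the system just before $t$ and just before $t+\delta$. To first order, each disturbance produces a fundamental solution of the linearized system, independent of $\e$, multiplied by a small martingale. It\^o's product rule verifies this and also produces Hu's shift of $z$. Second, we write the cost increment exactly as an expected Taylor remainder, for which a first-order approximation of the state is enough. Third, we note that off the spikes this remainder is a quadratic form in the terminal values of the two martingales. Only their quadratic variations survive in the limit.

Several ingredients are borrowed. Du and Meng \cite{DM} and Fuhrman, Hu and Tessitore \cite{FHT} defined the second-order adjoint process as a conditional quadratic form along the linearized flow, and treated the effect of a spike as an initial datum for that flow; see also \cite{GM,LT}. Adjoint processes are defined by Riesz's theorem in, for example, \cite{SW}. Exact increment formulas are standard in the method of successive approximations \cite{KSS,JX}, and spikes that end at a Lebesgue point go back to \cite{PBGM}. The contributions of this paper are the following.
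\begin{itemize}
\item[(i)] We apply the flow method to the whole triple $(X,y,z)$ (Lemma \ref{lem:dec}). All second-order terms, including the delayed products and $f_{zz}$, are then handled by one argument.
\item[(ii)] Under Li's hypotheses (Assumption \ref{A}) and in all dimensions, we obtain a necessary condition of Hu's type that does not involve $\|f_{zz}\|_\infty$ (Theorem \ref{thm:sharp}). It implies Li's condition (Theorem \ref{thm:Li}) and can be strictly stronger.
\end{itemize}

Section \ref{sec:pre} lists the standard facts we use. Section \ref{sec:lin} states the assumptions and defines the adjoint processes. Sections \ref{sec:dec} and \ref{sec:cost} expand the state and the cost, and Section \ref{sec:mp} proves the maximum principle. Volterra equations occur only in Appendix \ref{app}, which matches our definitions with those of \cite{Li}.

\section{Preliminaries}\label{sec:pre}

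Vectors are columns, gradients of scalar functions are rows, and $\langle\cdot,\cdot\rangle$ is the Euclidean product of vectors or matrices. The letter $K$ denotes constants independent of $\e$. The norm of $L^\beta=L^\beta(\Omega)$ is $\|\cdot\|_\beta$. To a process $g$ we attach the random variables
\[
|g|_1=\int_0^T|g|\,ds,\quad |g|_2=\Big(\int_0^T|g|^2ds\Big)^{1/2},\quad |g|_\infty=\sup_{[0,T]}|g|,\quad |g|_*=|g|_2+|g(T)|.
\]
The Hilbert space of progressively measurable $g$ with $|g|_2\in L^2$ is $L^2_\bF$.

For random variables, $\chi_\e=O(\e^a)$ means that $\|\chi_\e\|_\beta=O(\e^a)$ for \emph{every} $\beta<\infty$, and $o(\e^a)$ is understood in the same way. By H\"older's inequality these symbols multiply as usual. If $|g|_2$ has all moments and the sets $E_\e\subset[0,T]$ have measure at most $2\e$, then dominated convergence gives
\begin{equation}\label{small}
|g1_{E_\e}|_2=o(1),\qquad |g1_{E_\e}|_1\le\sqrt{2\e}\,|g1_{E_\e}|_2=o(\sqrt\e).
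\end{equation}

We need the basic estimates for Lipschitz equations; see \cite{Moh} and \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}.

\begin{proposition}\label{prop:std}
Let $\beta\ge2$. Let $B(s,X)$, $\Sigma(s,X)$ and $F(s,y,z)$ be progressively measurable and uniformly Lipschitz in $X$ and in $(y,z)$. Let $\xi$ be a continuous deterministic path and let $\chi$ be $\sF_T$-measurable. Each of the equations
\begin{gather*}
dx=B(s,\Lambda x)\,ds+\Sigma(s,\Lambda x)\,dW,\qquad x=\xi\text{ on }[-\delta,0],\\
dy=-F(s,y,z)\,ds+z^\top dW,\qquad y(T)=\chi,
\end{gather*}
has a unique solution with finite left side below, provided that the right side is finite, and
\begin{align*}
\big\||x|_\infty\big\|_\beta&\le K\big\|\sup|\xi|+|B(\cdot,0)|_1+|\Sigma(\cdot,0)|_2\big\|_\beta,\\
\big\||y|_\infty+|z|_2\big\|_\beta&\le K\big\||\chi|+|F(\cdot,0,0)|_1\big\|_\beta.
\end{align*}
\end{proposition}

We also need Lebesgue's differentiation theorem for Bochner integrals \cite[Section II.2]{DU}.

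\begin{proposition}\label{prop:leb}
Let $1\le\beta<\infty$ and let $g$ be a measurable process with $\int_0^T\|g(s)\|_\beta\,ds<\infty$. Then almost every $t\in(0,T)$ is an $L^\beta$-Lebesgue point of $g$, meaning that $\int_{t-\e}^t\|g(s)-g(t)\|_\beta\,ds=o(\e)$.
\end{proposition}

Finally, since $W$ is continuous, the algebra $\bigcup_{r<t}\sF_r$ generates $\sF_t$ for every $t>0$.

\section{The linearized equations and the adjoint processes}\label{sec:lin}

Write $\Theta=(X,y,z)$. The following hypothesis is \cite[Assumption 1]{Li}. It is in force throughout.

\begin{assumption}\label{A}
\begin{itemize}
\item[(i)] $\xi$ is continuous and $\gamma$ is bounded.
\item[(ii)] $b,\sigma,h$ are $C^2$ in $X$, and $f$ is $C^2$ in $\Theta$. In these variables, the first derivatives of $b,\sigma,f$ and the second derivatives of $b,\sigma,f,h$ are bounded.
\item[(iii)] $|b(s,0,v)|+|\sigma(s,0,v)|+|f(s,0,v)|\le K(1+|v|)$.
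\end{itemize}
\end{assumption}

By Proposition \ref{prop:std}, system \eqref{system} is uniquely solvable for each admissible control, and $|X|_\infty+|y|_\infty+|z|_2$ has all moments. Fix $u^*(\cdot)\in\mathcal U_{ad}$, with $v^*=(u^*,\mu^*)$ and state $\Theta^*$. A coefficient or a derivative written without its state and control arguments, such as $f(s)$, $b_X$ or $h_{XX}$, is evaluated along $(\Theta^*,v^*)$.

Let $\psi$ be adapted, right-continuous and zero on $[-\delta,0)$. Consider the linear equation
\begin{equation}\label{lin}
x(s)=\psi(s)+\int_0^sb_X\Lambda x\,dr+\int_0^s(\sigma_X\Lambda x)\,dW,\qquad x=0\text{ on }[-\delta,0).
\end{equation}

\begin{lemma}\label{lem:lin}
If $|\psi|_\infty\in L^\beta$ with $\beta\ge2$, then \eqref{lin} has a unique solution $x=\cS\psi$, and
\begin{equation}\label{lin1}
\big\||\Lambda\cS\psi|_\infty\big\|_\beta\le K\big\||\psi|_\infty\big\|_\beta.
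\end{equation}
Fix $t\in(0,T)$. If $\e$ is small enough and $\psi$ vanishes outside $[t-\e,t)$, then
\begin{equation}\label{lin2}
\big\||\Lambda\cS\psi|_*\big\|_\beta\le K\sqrt\e\,\big\||\psi|_\infty\big\|_\beta.
\end{equation}
\end{lemma}

\begin{proof}
The equation for $x-\psi$ is a delay equation with zero initial path and forcing terms $b_X\Lambda\psi$ and $\sigma_X\Lambda\psi$. Since $|\Lambda\psi|_2\le K|\psi|_2$, Proposition \ref{prop:std} gives a unique solution and $\||x-\psi|_\infty\|_\beta\le K\||\psi|_2\|_\beta$. This implies \eqref{lin1}. For small $\e$ the interval $[t-\e,t)$ contains neither $T$ nor $T-\delta$. Then $|\Lambda\psi|_*\le K|\psi|_2\le K\sqrt\e\,|\psi|_\infty$, and \eqref{lin2} follows.
\end{proof}

For $t\in(0,T)$ we define the \emph{fundamental solution} $\Theta^t=(X^t,Y^t,Z^t)$, a matrix with $n$ columns. It is given, column by column and on the whole of $[0,T]$, by
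\begin{equation}\label{fund}
X^t=\Lambda\cS(1_{[t,T]}\mathrm{Id}_n),\qquad dY^t=-f_\Theta\Theta^t\,ds+dW^\top Z^t,\qquad Y^t(T)=h_XX^t(T).
\end{equation}
The variable $|X^t|_\infty+|Y^t|_\infty+|Z^t|_2$ has all moments. By uniqueness, $X^t=0$ before $t$, and $\Lambda\cS(1_{[t,T]}m)=X^tm$ for every $\sF_t$-measurable vector $m$ with all moments.

Let $d\Gamma=\Gamma(f_y\,ds+f_z\,dW)$ with $\Gamma(0)=1$. Since $f_y$ and $f_z$ are bounded, $\Gamma$ is positive and $|\Gamma|_\infty+|\Gamma^{-1}|_\infty$ has all moments. Put
\[
\cL(X):=\Gamma(T)h_XX(T)+\int_0^T\Gamma f_XX\,ds.
\]
It\^o's formula for $\Gamma Y^t$ gives $\Gamma(t)Y^t(t)=\E_t\cL(X^t)$.

\begin{lemma}\label{lem:pq}
There is a unique pair $(p,q)\in L^2_\bF$, with values in $\R^n\times\R^{n\times d}$, such that for all $(\alpha,\varphi)\in L^2_\bF$,
\begin{equation}\label{dual}
\E\cL(\Lambda\cS\psi)=\E\int_0^T\big(\langle p,\alpha\rangle+\langle q,\varphi\rangle\big)ds,\qquad\text{where }\psi=\int_0^\cdot\alpha\,ds+\int_0^\cdot\varphi\,dW.
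\end{equation}
At every $L^2$-Lebesgue point $t$ of $p$ we have $p(t)=\Gamma(t)Y^t(t)^\top$ a.s.
\end{lemma}

\begin{proof}
By \eqref{lin1}, the left side of \eqref{dual} is a bounded linear functional of $(\alpha,\varphi)$, so Riesz's theorem applies. Now take $\varphi=0$ and $\alpha=\e^{-1}m1_{[t-\e,t)}$, where $m$ is bounded and $\sF_r$-measurable for some $r<t$. Then $\psi-1_{[t,T]}m$ is bounded uniformly in $\e$ and vanishes outside $[t-\e,t)$. Letting $\e\to0$ and using \eqref{lin2}, we get
\[
\E\langle p(t),m\rangle=\E[\cL(X^t)m]=\E[\Gamma(t)Y^t(t)m].
\]
This proves the last assertion, because $\bigcup_{r<t}\sF_r$ generates $\sF_t$.
\end{proof}

Set $\tilde p:=\Gamma^{-1}p$ and
\[
H(s,\Theta,v):=\langle p(s),b(s,X,v)\rangle+\langle q(s),\sigma(s,X,v)\rangle+\Gamma(s)f(s,\Theta,v).
\]
At any arguments, the Hessian of $H$ satisfies
\begin{equation}\label{hess}
|\Theta_1^\top H_{\Theta\Theta}\Theta_2|\le K\Gamma|\Theta_1||\Theta_2|+K(|p|+|q|)|X_1||X_2|,\qquad \Theta_i=(X_i,y_i,z_i).
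\end{equation}
The second-order adjoint process is $P(t):=\E_t\Pi(t,t)$, where
\begin{equation}\label{Pi}
\Pi(t,t'):=\Gamma(T)X^t(T)^\top h_{XX}X^{t'}(T)+\int_{t\vee t'}^T(\Theta^t)^\top H_{\Theta\Theta}\Theta^{t'}ds.
\end{equation}
By \eqref{hess} and H\"older's inequality, $\Pi(t,t')\in L^{3/2}$.

\section{The decomposition of the state variation}\label{sec:dec}

Fix a point $u\in U$, a time $t\in(0,T)\setminus\{T-\delta\}$ and an event $G\in\bigcup_{r<t}\sF_r$. Put
\[
t_0=t,\qquad t_1=t+\delta,\qquad v_0(s)=(u,\mu^*(s)),\qquad v_1(s)=(u^*(s),u).
\]
From now on the indices $i,k\in\{0,1\}$ are restricted by $t_i,t_k<T$. Let $I_i=[t_i-\e,t_i)$ and $E_\e=\bigcup_iI_i$. Define $u^\e=u$ on $I_0\times G$ and $u^\e=u^*$ elsewhere. For small $\e$ this control is admissible, the intervals $I_i$ are disjoint, and $v^\e$ equals $v_i$ on $I_i\times G$ and $v^*$ elsewhere.

Let $\Theta^\e$ be the state of $u^\e$, and let $\hat\Theta=(\hat X,\hat y,\hat z)=\Theta^\e-\Theta^*$. For $g=b,\sigma,f,H$ put
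\[
\Delta g:=g(s,\Theta^*,v^\e)-g(s),\qquad R_g:=g(s,\Theta^\e,v^\e)-g(s)-g_\Theta(s)\hat\Theta,
\]
and put $R_h:=h(X^\e(T))-h(X^*(T))-h_X\hat X(T)$. By these definitions,
\begin{equation}\label{exact}
\begin{gathered}
\hat X=\Lambda\cS\psi^\e,\qquad \psi^\e:=\int_0^\cdot R_b\,ds+\int_0^\cdot R_\sigma\,dW,\\
d\hat y=-(f_\Theta\hat\Theta+R_f)\,ds+\hat z^\top dW,\qquad \hat y(T)=h_X\hat X(T)+R_h.
\end{gathered}
\end{equation}
We shall describe $\hat\Theta$ in terms of
\[
m_i(s):=\int_0^s1_{I_i}\Delta\sigma\,dW,\qquad V:=\sum_i1_{[t_i,T]}\Theta^{t_i}m_i(T),\qquad w:=\sum_i1_{I_i}(Y^{t_i}\Delta\sigma)^\top.
\]
The martingale $m_i$ is zero before $I_i$ and constant after it. The $X$-component of $V$ is $\bar X:=\sum_iX^{t_i}m_i(T)$.

\begin{lemma}\label{lem:dec}
We have $|m_i|_\infty+|\hat X|_\infty+|\hat\Theta|_2=O(\sqrt\e)$ and $|\hat X-\bar X|_*=O(\e)$. Moreover,
\begin{equation}\label{dec}
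|\hat\Theta1_{E_\e^c}-V|_2=o(\sqrt\e),\qquad |\hat\Theta1_{E_\e}-(0,0,w)|_2=o(\sqrt\e).
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1: the remainders.} The processes $\Delta b,\Delta\sigma,\Delta f$ vanish outside $E_\e$. Assumption \ref{A} gives $|\Delta b|_\infty+|\Delta\sigma|_\infty=O(1)$ and $|\Delta f|\le K(1+|\Theta^*|+|v^*|)$. Hence $|m_i|_\infty=O(\sqrt\e)$ by the Burkholder--Davis--Gundy inequality, and $|\Delta f|_1=o(\sqrt\e)$ by \eqref{small}. Proposition \ref{prop:std}, applied to the difference of the two copies of \eqref{system}, now gives $|\hat X|_\infty+|\hat\Theta|_2=O(\sqrt\e)$.

Using the bound on the second derivatives outside $E_\e$ and the bound on the first derivatives on $E_\e$, we obtain
\[
|R_b-\Delta b|+|R_\sigma-\Delta\sigma|\le K\big(|\hat X|^2+1_{E_\e}|\hat X|\big),\qquad
|R_f-\Delta f|\le K\big(|\hat\Theta|^2+1_{E_\e}|\hat\Theta|\big).
\]
Also $|R_h|\le K|\hat X(T)|^2$. Therefore
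\begin{equation}\label{rem}
|R_b|_1+|R_\sigma-\Delta\sigma|_2+|R_h|=O(\e),\qquad |R_f|_1=o(\sqrt\e).
\end{equation}

{\bf Step 2: the forward equation.} By \eqref{rem}, $|\psi^\e-\sum_im_i|_\infty=O(\e)$, so by \eqref{lin1} we may replace $\psi^\e$ by $\sum_im_i$ in \eqref{exact}, with an error $O(\e)$. Write
\[
m_i=1_{[t_i,T]}m_i(T)+1_{I_i}m_i.
\]
The operator $\Lambda\cS$ maps the first term to $X^{t_i}m_i(T)$. By \eqref{lin2}, the image of the second term is $O(\e)$ in $|\cdot|_*$. Thus $|\hat X-\bar X|_*=O(\e)$.

{\bf Step 3: the backward equation.} Consider the adapted process
\[
\bar\Theta(s)=(\bar X,\bar y,\bar z)(s):=\sum_i\Theta^{t_i}(s)m_i(s)+(0,0,w(s)).
\]
It\^o's product rule for $\bar y=\sum_iY^{t_i}m_i$ gives
\[
d\bar y=(-f_\Theta\bar\Theta+g)\,ds+\bar z^\top dW,\qquad \bar y(T)=h_X\bar X(T),\qquad
g:=f_zw+\sum_i1_{I_i}\tr(Z^{t_i}\Delta\sigma).
\]
By \eqref{small}, $|g|_1\le K|\Delta\sigma|_\infty\sum_i|\Theta^{t_i}1_{E_\e}|_1=o(\sqrt\e)$. Subtract this equation from \eqref{exact}. The pair $(\hat y-\bar y,\hat z-\bar z)$ solves a linear backward equation with terminal value $h_X(\hat X-\bar X)(T)+R_h$ and forcing term $f_X(\hat X-\bar X)+R_f+g$. By Step 2, \eqref{rem} and Proposition \ref{prop:std},
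\[
|\hat\Theta-\bar\Theta|_2=o(\sqrt\e).
\]
Outside $E_\e$ we have $\bar\Theta=V$. On $E_\e$, both $V$ and $\bar\Theta-(0,0,w)$ are bounded by $\sum_i|m_i|_\infty|\Theta^{t_i}|1_{E_\e}$, which is $o(\sqrt\e)$ in $|\cdot|_2$ by \eqref{small}. This proves \eqref{dec}.
\end{proof}

\section{Analysis of the cost increment}\label{sec:cost}

It\^o's formula for $\Gamma\hat y$ gives $\hat y(0)=\E[\cL(\hat X)+\Gamma(T)R_h+\int_0^T\Gamma R_f\,ds]$. Applying \eqref{dual} with $(\alpha,\varphi)=(R_b,R_\sigma)$, we obtain the exact formula
\begin{equation}\label{incr}
J(u^\e(\cdot))-J(u^*(\cdot))=\E\Big[\Gamma(T)R_h+\int_0^TR_H\,ds\Big].
\end{equation}
We evaluate it first outside $E_\e$ and then on $E_\e$.

\begin{lemma}\label{lem:off}
We have
\[
\E\Big[\Gamma(T)R_h+\int_{E_\e^c}R_H\,ds\Big]=\frac12\sum_i\E\int_{I_i}\langle\Delta\sigma,P(t_i)\Delta\sigma\rangle\,ds+o(\e).
\]
\end{lemma}

\begin{proof}
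{\bf Step 1: reduction to a fixed quadratic form.} Let $H^\e=2\int_0^1(1-a)H_{\Theta\Theta}(s,\Theta^*+a\hat\Theta,v^*)\,da$, and define $h^\e$ from $h_{XX}$ in the same way. Consider the symmetric form
\[
\mathfrak B^\e(\Theta_1,\Theta_2):=\Gamma(T)X_1(T)^\top h^\e X_2(T)+\int_0^T\Theta_1^\top H^\e\Theta_2\,ds.
\]
By Taylor's formula, the left side in the lemma is $\frac12\E\mathfrak B^\e(\hat\Theta1_{E_\e^c},\hat\Theta1_{E_\e^c})$. By \eqref{hess},
\[
|\mathfrak B^\e(\Theta_1,\Theta_2)|\le K\big(|\Gamma|_\infty+|p|_2+|q|_2\big)\big(|\Theta_1|_2+|X_1(T)|\big)\big(|\Theta_2|_2+|X_2|_\infty\big).
\]
Take $\Theta_1=\hat\Theta1_{E_\e^c}-V$ and $\Theta_2=\hat\Theta1_{E_\e^c}+V$. The first factor is in $L^2$, and by Lemma \ref{lem:dec} the other two are $o(\sqrt\e)$ and $O(\sqrt\e)$. Up to $o(\e)$, the left side in the lemma therefore equals
\[
\frac12\E\mathfrak B^\e(V,V)=\frac12\sum_{i,k}\E\big[m_i(T)^\top\Pi^\e_{ik}\,m_k(T)\big],
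\]
where $\Pi^\e_{ik}$ is $\Pi(t_i,t_k)$ with the Hessians replaced by $h^\e$ and $H^\e$.

Now $\hat\Theta\to0$ in $ds\otimes d\mathbb P$-measure and $\hat X(T)\to0$ in probability. The Hessians are continuous and are dominated as in \eqref{hess}, so $\Pi^\e_{ik}\to\Pi(t_i,t_k)$ in $L^{3/2}$. Since $|m_i(T)||m_k(T)|=O(\e)$, replacing $\Pi^\e_{ik}$ by $\Pi(t_i,t_k)$ costs $o(\e)$.

{\bf Step 2: only the quadratic variations remain.} Put
\[
C_{ik}:=m_i(T)m_k(T)^\top-1_{\{i=k\}}\int_{I_i}\Delta\sigma\Delta\sigma^\top ds.
\]
We claim that $\E[\chi C_{ik}]=o(\e)$ for every fixed $\sF_T$-measurable $\chi\in L^{3/2}$. As $\|C_{ik}\|_3=O(\e)$, by density we may assume $\chi\in L^2$. Then $\chi=\E\chi+\int_0^T\pi^\top dW$ with $\pi\in L^2_\bF$. By the product rule, each entry of $C_{ik}$ has the form $\int_{E_\e}g_\e^\top dW$, with $|g_\e|\le K1_{E_\e}|\Delta\sigma|(|m_i|+|m_k|)$. Thus $|g_\e|_2=O(\e)$, and It\^o's isometry gives
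\[
\Big|\E\Big[\chi\int_{E_\e}g_\e^\top dW\Big]\Big|\le\big\||\pi1_{E_\e}|_2\big\|_2\,\big\||g_\e|_2\big\|_2=o(\e).
\]
This proves the claim. Applied to the entries of $\Pi(t_i,t_k)$, it reduces the sum in Step 1 to
\[
\frac12\sum_i\E\tr\Big(\Pi(t_i,t_i)\int_{I_i}\Delta\sigma\Delta\sigma^\top ds\Big)+o(\e).
\]
It remains to condition the $i$th term on $\sF_{t_i}$.
\end{proof}

For $v\in U\times U$ put $\phi=\phi(s,v):=\sigma(s,X^*(s),v)-\sigma(s)$ and
\begin{equation}\label{D}
D(s,v):=H\big(s,X^*(s),y^*(s),z^*(s)+\phi^\top\tilde p(s),v\big)-H(s)-\Gamma(s)f_z(s)\phi^\top\tilde p(s).
\end{equation}

\begin{lemma}\label{lem:on}
If each $t_i$ is an $L^2$-Lebesgue point of $p$, then
\[
\E\int_{E_\e}R_H\,ds=\sum_i\E\Big[1_G\int_{I_i}D(s,v_i(s))\,ds\Big]+o(\e).
\]
\end{lemma}

\begin{proof}
On $I_i$ we have $1_GD(s,v_i)=D(s,v^\e)$, and this is the expression for $R_H$ with $\hat\Theta$ replaced by $(0,0,\Delta\sigma^\top\tilde p)$. Since $b,\sigma,f$ are Lipschitz,
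\[
|R_H-D(s,v^\e)|\le K\Big\{(|p|+|q|)|\hat X|+\Gamma\,|\hat\Theta-(0,0,w)|+|\Delta\sigma|\,\big|\Gamma(Y^{t_i})^\top-p\big|\Big\}.
\]
Integrate over $I_i$ and take expectations. The first term contributes at most
\[
K\sqrt\e\,\big\||\hat X|_\infty\big\|_2\Big(\E\int_{I_i}(|p|^2+|q|^2)\,ds\Big)^{1/2}=o(\e).
\]
The second contributes $\sqrt\e\cdot o(\sqrt\e)$, by the Cauchy--Schwarz inequality and \eqref{dec}. The third contributes at most $K\int_{I_i}\|\Gamma(s)Y^{t_i}(s)^\top-p(s)\|_2\,ds$. The map $s\mapsto\Gamma(s)Y^{t_i}(s)^\top$ is continuous in $L^2$, and by Lemma \ref{lem:pq} its value at $t_i$ is $p(t_i)$. As $t_i$ is a Lebesgue point of $p$, this integral is also $o(\e)$.
\end{proof}

\section{Maximum principle}\label{sec:mp}

With $D$ from \eqref{D} and $P$ from \eqref{Pi}, define
\[
\cG(s,v):=D(s,v)+\tfrac12\big\langle\phi(s,v),P(s)\phi(s,v)\big\rangle.
\]

\begin{theorem}\label{thm:sharp}
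Let Assumption \ref{A} hold and let $u^*(\cdot)$ be optimal for Problem (O). Then, for every $u\in U$ and almost every $t\in[0,T]$,
\begin{equation}\label{sharp}
\cG\big(t,u,\mu^*(t)\big)+1_{[0,T-\delta]}(t)\,\E_t\big[\cG\big(t+\delta,u^*(t+\delta),u\big)\big]\ge0\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $u$. The processes $\phi_i=\phi(\cdot,v_i)$ and $D_i=D(\cdot,v_i)$ do not depend on $t$, $G$ or $\e$. The variable $|\phi_i|_\infty$ has all moments. Also $\E|D_i|_1<\infty$, because
\[
|D_i|\le K(|p|+|q|)(1+|X^*|+|v^*|)+K\Gamma(1+|\Theta^*|+|v^*|).
\]
By Proposition \ref{prop:leb}, for almost every $t$ each $t_i$ is a Lebesgue point of $p$ in $L^2$, of $D_i$ in $L^1$ and of $\phi_i\phi_i^\top$ in $L^3$. Fix such a $t\neq T-\delta$. Recall that $P(t_i)\in L^{3/2}$ and that $\Delta\sigma=1_G\phi_i$ on $I_i$. Formula \eqref{incr} and Lemmas \ref{lem:off} and \ref{lem:on} give
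\[
0\le\lim_{\e\to0}\frac{J(u^\e(\cdot))-J(u^*(\cdot))}{\e}=\E\Big[1_G\sum_i\cG(t_i,v_i(t_i))\Big].
\]
The last expectation is nonnegative for all $G\in\bigcup_{r<t}\sF_r$, hence for all $G\in\sF_t$ by the monotone class theorem. This is \eqref{sharp}.
\end{proof}

We turn to Li's formulation. Let $\ell=\|f_{zz}\|_\infty$ and
\begin{equation}\label{calP}
\cP(t):=P(t)+\ell\,\Gamma(t)\tilde p(t)\tilde p(t)^\top+\E_t\int_t^T\Gamma\,(Z^t)^\top(\ell\,\mathrm{Id}_d-f_{zz})Z^t\,ds.
\end{equation}
Proposition \ref{prop:id} shows that $p,q,\tilde p,\cP$ are the processes so named in \cite{Li}. With all processes taken at time $t$ and $\phi=\phi(t,v)$, Li's Hamiltonian along $\Theta^*$ is
\begin{align*}
\cH(t,v):={}&\langle p,b(t,X^*,v)\rangle+\langle q,\sigma(t,X^*,v)\rangle+\tfrac12\langle\phi,\cP\phi\rangle\\
&+\Gamma\big[f(t,X^*,y^*,z^*+\phi^\top\tilde p,v)-f(t,X^*,y^*,z^*+\phi^\top\tilde p,v^*)\big].
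\end{align*}

\begin{theorem}[{Li \cite[Theorem 7.1]{Li}}]\label{thm:Li}
Let Assumption \ref{A} hold and let $u^*(\cdot)$ be optimal for Problem (O). For $u\in U$ put
\[
\Delta\cH(t)=\cH(t,u,\mu^*(t))-\cH(t,v^*(t)),\qquad \Delta\tilde\cH(t)=\cH(t,u^*(t),u)-\cH(t,v^*(t)).
\]
Then, for every $u\in U$ and almost every $t\in[0,T]$,
\begin{equation}\label{Li}
\Delta\cH(t)+\E_t\big[\Delta\tilde\cH(t+\delta)1_{[0,T-\delta]}(t)\big]\ge0\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
From the definitions,
\begin{align*}
\cH(t,v)-\cH(t,v^*)-\cG(t,v)={}&\tfrac12\langle\phi,(\cP-P)\phi\rangle\\
&-\Gamma\big[f(t,X^*,y^*,z^*+\phi^\top\tilde p,v^*)-f(t)-f_z(t)\phi^\top\tilde p\big].
\end{align*}
By \eqref{calP}, the first term on the right is at least $\frac\ell2\Gamma|\phi^\top\tilde p|^2$. By Taylor's inequality, the bracket is at most $\frac\ell2|\phi^\top\tilde p|^2$. Hence $\cH(t,v)-\cH(t,v^*)\ge\cG(t,v)$, and \eqref{Li} follows from \eqref{sharp}.
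\end{proof}

\begin{remark}
Condition \eqref{sharp} can exclude controls that satisfy \eqref{Li}. Take $n=d=1$, $U=\{0,1\}$, $\xi=\gamma=0$, $b=0$, $\sigma=u$, $f=\cos z-1$ and $h(X(T))=x(T)$. For the candidate $u^*=0$ we find $\Theta^*=0$, $\Gamma=p=Y^t=1$, $q=Z^t=P=0$ and $\cP=1$. At $u=1$, the left side of \eqref{Li} is $1/2$, while that of \eqref{sharp} is $\cos1-1<0$.
\end{remark}

\appendix
\section{Agreement with the Volterra adjoint processes}\label{app}

In \cite{Li}, the adjoint processes are written out for $n=d=1$ in terms of solutions of backward equations. We mark them here by a superscript $L$. The process $\Gamma^0$ of that paper is our $\Gamma$. The statement of Li's theorem presupposes these solutions, and we take them as given, in the classes specified there. That is, all unknowns are square integrable in all their variables, and the pathwise $L^2$ norms of the first-order unknowns $\lambda^0,\nu^0,\eta^0,\zeta^0$ have all moments. Sections \ref{sec:lin}--\ref{sec:mp} do not use their existence.

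\begin{proposition}\label{prop:id}
Let Assumption \ref{A} hold and $n=d=1$. For any such solutions and almost every $t$,
\[
(p^L,q^L,\tilde p^L,\cP^L)(t)=(p,q,\tilde p,\cP)(t)\qquad\text{a.s.}
\]
\end{proposition}

We first restate the definitions of \cite{Li} compactly. Let $\rho$ be Lebesgue measure plus a unit mass at $T$. Integrals against $\rho$ are over $[s,T]$, and the running time $s$ is suppressed when it is a last argument. Put
\[
\mathbf k(\theta)=(1,1_{\{\theta-s>\delta\}},0)^\top,\quad
A(\theta)=\mathbf k(\theta)b_X+(0,0,1)^\top(1,-e^{-\kappa\delta},-\kappa),\quad C(\theta)=\mathbf k(\theta)\sigma_X.
\]

{\bf First order.} Let $(\eta,\zeta)(\theta,s)$ be Li's $(\E_s\eta^0(\theta),\zeta^0(\theta,s))$ for $\theta<T$, and $(\lambda^0(s),\nu^0(s))$ for $\theta=T$. Conditioned on $\sF_s$, their equations read
\begin{equation}\label{eta}
d\eta(\theta)=\zeta(\theta)\,dW,\quad \eta(T,T)=\Gamma(T)h_X^\top,\quad
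\eta(s,s)=\Gamma f_X^\top+\int(A^\top\eta+C^\top\zeta)\,d\rho.
\end{equation}
Li's second family $(\tilde\lambda,\tilde\nu,\tilde\eta,\tilde\zeta)$ also gives a solution of \eqref{eta}. The definitions are
\[
p^L=\int\mathbf k^\top\eta\,d\rho,\qquad q^L=\int\mathbf k^\top\zeta\,d\rho,\qquad \tilde p^L=\Gamma^{-1}\int\mathbf k^\top\eta\,d\rho,
\]
with the second family used for $p^L,q^L$ and the first for $\tilde p^L$ and for what follows.

{\bf Second order.} Let $\bar\zeta=\zeta-f_z\eta$, regard $f_{Xy}$ and $f_{Xz}$ as columns, and put
\begin{align*}
a(\theta,\theta')&=\Gamma^{-1}\big[(f_{yy}+\ell f_y)\eta(\theta)\eta(\theta')^\top+f_{yz}\big(\eta(\theta)\bar\zeta(\theta')^\top+\bar\zeta(\theta)\eta(\theta')^\top\big)\big],\\
c(\theta)&=\big(f_{Xy}+\ell f_X^\top+\tilde p^Lf_{yz}\sigma_X^\top\big)\eta(\theta)^\top+f_{Xz}\bar\zeta(\theta)^\top,\\
c_0&=\Gamma f_{XX}+p^Lb_{XX}+q^L\sigma_{XX}+\Gamma\tilde p^L\big(f_{Xz}\sigma_X+\sigma_X^\top f_{Xz}^\top\big),\\
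N_T&=\Gamma(T)\big(h_{XX}+\ell h_X^\top h_X\big).
\end{align*}
In the notation of \cite[Sections 5 and 6]{Li}, with $\cA_i'=\cA_i+\tilde\cA_i$ and $\theta,\theta'<T$, these coefficients are
\begin{gather*}
a(T,T)=\cA_1'+(\cA_1')^\top,\qquad a(T,\theta)=\cA_2'(\theta),\qquad a(\theta,\theta')=\cA_3'(\theta,\theta')+\cA_3'(\theta',\theta)^\top,\\
c(T)^\top=\tfrac12M_1+\cA_4+\ell\lambda^0\bar F,\qquad c(\theta)^\top=\tfrac12M_3(\theta)+\cA_5'(\theta),\qquad c_0=M_2.
\end{gather*}
Collect the matrices $\bar P_1,\dots,\bar P_4$ of \cite[Section 7]{Li} into two kernels: for $\theta,\theta'<T$,
\begin{gather*}
N(T,T)=\tfrac12(\bar P_1+\bar P_1^\top),\qquad N(\theta,T)=N(T,\theta)^\top=\bar P_2(\theta),\\
N(\theta,\theta')=\tfrac12\big(\bar P_4(\theta',\theta)+\bar P_4(\theta,\theta')^\top\big),\qquad N_0(\theta)=\bar P_3(\theta),\qquad N_0(T)=0.
\end{gather*}
Then Li's definition is
\begin{equation}\label{PL}
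\cP^L(s)=\iint\mathbf k(\theta)^\top N(\theta,\theta')\mathbf k(\theta')\,d\rho\,d\rho+\int\mathbf k^\top N_0\mathbf k\,d\rho.
\end{equation}
Each $\bar P_i$ is a sum of solutions of linear equations. Adding these equations, conditioned on $\sF_s$, gives
\begin{equation}\label{N}
\left\{\begin{aligned}
&dN=-a\,ds+Q\,dW,\qquad dN_0=Q_0\,dW,\qquad N(T,T,T)=N_T,\\
&N(s,\theta)=c(\theta)+\int\big[A(\theta')^\top N(\theta',\theta)+C(\theta')^\top Q(\theta',\theta)\big]\rho(d\theta')+(A^\top N_0+C^\top Q_0)(\theta),\\
&N_0(s)=c_0+\sigma_X^\top\cP^L(s)\,\sigma_X.
\end{aligned}\right.
\end{equation}
The drift in the first line comes from $P_5,P_6,P_7$ and their tilde versions. The second line is the sum of the equations for $P_2,P_8,\tilde P_8$ if $\theta=T$, and for $P_4,P_{10},\tilde P_{10}$ if $\theta<T$. The third is the sum of those for $P_3,P_9,\tilde P_9$, and it shows that $N_0$ is symmetric. In the last two lines, the contributions of $\varsigma$, of $P_5,P_6,P_7$ and of their tilde versions are the ones that \cite{Li} places in $\mathcal B_i$, $\tilde{\mathcal B}_i$ and $\tilde\cA_6$.

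\begin{proof}[Proof of Proposition \ref{prop:id}]
We use the auxiliary process of \cite{WY,MSWZ}. Suppose that $dx=(b_XX+\alpha)\,ds+(\sigma_XX+\varphi)\,dW$ with $X=\Lambda x$, and let $\tilde x$ be the third component of $X$. For $s\le\theta$, the process $\cX(\theta,s)=(x(s),x(s\wedge(\theta-\delta)),\tilde x(s))^\top$ satisfies
\[
\cX(s,s)=X(s),\qquad d\cX(\theta)=(A(\theta)X+\mathbf k(\theta)\alpha)\,ds+(C(\theta)X+\mathbf k(\theta)\varphi)\,dW.
\]
Below we apply It\^o's formula for fixed $\theta,\theta'$ and integrate against $\rho$. The moving lower limit $s$ produces a boundary term. The stated integrability and the bound $|\cX|\le K|x|_\infty$ justify Fubini's theorem and make the stochastic integrals martingales.

{\bf Step 1.} For either solution of \eqref{eta}, the process $S=\int\eta^\top\cX\,d\rho$ satisfies $S(T)=\Gamma(T)h_XX(T)$ and
\[
dS=\Big(-\Gamma f_XX+\int\mathbf k^\top(\alpha\eta+\varphi\zeta)\,d\rho\Big)ds+\Big(\int\big[\mathbf k^\top\eta\,(\sigma_XX+\varphi)+\zeta^\top\cX\big]d\rho\Big)dW.
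\]
Take $x=\cS\psi$ with $\psi$ as in \eqref{dual}. Then $S(0)=0$, and taking expectations shows that $(\int\mathbf k^\top\eta\,d\rho,\int\mathbf k^\top\zeta\,d\rho)$ satisfies \eqref{dual}. By uniqueness, $(p^L,q^L,\tilde p^L)=(p,q,\tilde p)$.

Now fix an $L^2$-Lebesgue point $t\ne T-\delta$ of $p$. Take $\Theta=(X,Y,Z)=\Theta^t$ on $[t,T]$, so that $\alpha=\varphi=0$. Since $d(\Gamma Y)=-\Gamma f_XX\,ds+\Gamma(Z+f_zY)\,dW$, the difference $S-\Gamma Y$ is a martingale vanishing at $T$. Hence
\begin{equation}\label{YZ}
\Gamma Y=\int\eta^\top\cX\,d\rho,\qquad \Gamma Z=p\,\sigma_XX+\int\bar\zeta^\top\cX\,d\rho.
\end{equation}

{\bf Step 2.} The drift of $\Gamma Y^2$ is $\Gamma(Z^2-f_yY^2-2Yf_XX)$, and $Y(t)=\tilde p(t)$. So \eqref{calP} can be written as
\[
\cP(t)=\E_t\Big[X(T)^\top N_TX(T)+\int_t^T\Phi\,ds\Big],\quad
\Phi:=\Theta^\top H_{\Theta\Theta}\Theta-\Gamma f_{zz}Z^2+\ell\Gamma(f_yY^2+2Yf_XX).
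\]
The terms in $Z^2$ cancel in $\Phi$, and substituting \eqref{YZ} gives
\[
\Phi=\iint\cX(\theta)^\top a(\theta,\theta')\cX(\theta')\,d\rho\,d\rho+2X^\top\!\int c\,\cX\,d\rho+X^\top c_0X.
\]
On the other hand, consider
\[
\Psi(s):=\iint\cX(\theta)^\top N(\theta,\theta')\cX(\theta')\,d\rho\,d\rho+\int\cX^\top N_0\cX\,d\rho.
\]
Its drift has three parts. The drift of $N$ gives $-\iint\cX^\top a\cX\,d\rho\,d\rho$. The lower limits give
\[
-2X^\top\!\int N(s,\theta)\cX(\theta)\,\rho(d\theta)-X^\top N_0(s)X.
\]
By the last two lines of \eqref{N}, the drift of $\cX$ and the covariations give
\[
2X^\top\!\int\big(N(s,\theta)-c(\theta)\big)\cX(\theta)\,\rho(d\theta)+X^\top\big(N_0(s)-c_0\big)X.
\]
The total is $-\Phi$. Since $\Psi(T)=X(T)^\top N_TX(T)$, we conclude that $\Psi(t)=\cP(t)$. Finally, $\cX(\theta,t)=\mathbf k(\theta,t)$ except at $\theta=t+\delta$, which is a $\rho$-null point. By \eqref{PL}, $\Psi(t)=\cP^L(t)$.
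\end{proof}

\end{document}
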